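# Policy Evaluation in Complex Designs: Analytic Discounting and the Cost of Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the treatment can change many times, a distributed-lag model with group-specific coefficients identifies the effects of policies that were never implemented. This paper determines which of those effects can be estimated with polynomially many groups, whatever the design. Consider a sum of lag effects with weights $W(k/H)$, where $H$ is the horizon. I show that it can be estimated within $\varepsilon$ in every binary design, using a number of groups polynomial in $H/\varepsilon$, if and only if $W$ extends analytically, with polynomial growth, to a sector around the positive axis. Exponentially and hyperbolically discounted effects qualify. The effect of being treated for $H$ periods does not: estimating it to order $1/H$ can require $\exp(H^{1/2+o(1)})$ groups. With a non-binary treatment, the difficulty depends on the number $C$ of times the treatment crosses its initial value. The present value of a dose, which determines the optimal common policy, requires $H^{2C+2}/\varepsilon^2$ groups up to logarithmic factors. An explicit estimator attains this bound without knowing the number of lags.

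**Keywords:** difference-in-differences, distributed lags, policy evaluation, sample complexity.

## 1 Introduction

Many policies are adopted, repealed and amended several times during a panel. De Chaisemartin and D'Haultfœuille (2025), hereafter dCDH, study such complex designs. Under parallel trends, they identify the effect of the realized treatment paths relative to the status quo. Because that comparison does not rank other policies, they add a distributed-lag model with group-specific coefficients. They show that the average effect of each lag is then identified, and that it is root-$G$ estimable with $G$ groups and a discrete treatment.

These results hold the number of periods fixed, and the constant hidden in the rate can explode with the horizon. Take a group whose binary treatment follows the path $1,1,0,1,1,\dots$ after adoption. If any lag may matter, the unbiased estimator of its effect after $H$ periods of treatment uses weights of order $1.32^H$. This paper asks which policy effects can be estimated without such an explosion, in all designs and allowing any estimator.

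The first result is a characterization. A weighted sum of lag effects can be learnt from polynomially many groups in all binary designs if and only if its weighting function is analytic in a sector. The same condition is necessary and sufficient for non-binary treatments that cross their initial value a bounded number of times. Hence discounted cost-benefit criteria can be learnt, while criteria that stop at a terminal date cannot. If crossings are unrestricted, no nonzero weighting function can be learnt.

I then study the present value of a dose, which suffices to rank all common policies. Each crossing multiplies the required number of groups by the square of the planner's horizon. The bound does not depend on the number of treatment changes or the number of lags. Without crossings, a ratio of discounted differences-in-differences (DIDs) to discounted doses is rate optimal, so there is no need to separate the lags. The no-crossing condition, which dCDH impose to avoid sign reversals, thus also governs how much data policy evaluation needs. Finally, I show that the two leading hard cases require $\exp(H^{1/2+o(1)})$ groups.

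The closest work is dCDH, whose model I use, together with de Chaisemartin and D'Haultfœuille (2020), whose group-level DIDs are my building blocks. The random coefficients literature studies identification and irregular rates with a fixed number of coefficients (Chamberlain, 1992; Arellano and Bonhomme, 2012; Graham and Powell, 2012; Chen, Jin and Ren, 2026), or gives rates under conditions on the within-group design matrices (Chernozhukov et al., 2026). Agarwal et al. (2022), Dukes et al. (2026) and Norris Keiller (2026) recover effects of repeated treatments under other restrictions. In system identification, sample complexity is typically studied with chosen or random inputs (Tu et al., 2017; Tsiamis and Pappas, 2021). Sims (1972) stressed that some functionals of a lag distribution are much harder to estimate than others. To my knowledge, neither the characterization nor the crossing rate appears in this literature. The ratio estimator is a group-level version of the present-value multiplier of Mountford and Uhlig (2009). Other borrowed tools are credited where they are used.

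Section 2 describes the model. Section 3 states the characterization, Section 4 treats present values, and Section 5 quantifies the hard cases. The appendix contains all proofs.

## 2 Setup

### 2.1 Treatments and outcomes

There are $G$ groups and $T$ periods. Group $g$ receives treatment $D_{g,t}$ at period $t$, and $F_g$ is the first period at which $D_{g,t}\neq D_{g,1}$, with $F_g=T+1$ if there is none. All probabilities are conditional on the treatments. Potential outcomes are written $Y_{g,t}(d_1,\dots,d_t)$, which rules out anticipation. Let $Y_{g,t}$ be the observed outcome and $Y^{\rm sq}_{g,t}=Y_{g,t}(D_{g,1},\dots,D_{g,1})$ the status-quo outcome.

**Assumption 1** (Parallel trends). *For each $t\ge2$, $E[Y^{\rm sq}_{g,t}-Y^{\rm sq}_{g,t-1}]$ is the same for all groups with the same $D_{g,1}$.*

**Assumption 2** (Heterogeneous distributed lags). *For all $g$ and $t\geq1$,*
$$Y_{g,t}(d_1,\dots,d_t)=Y_{g,t}(0,\dots,0)+\sum_{k=0}^{t-1}\beta_{g,k}d_{t-k},$$
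*and $b_{g,k}:=E[\beta_{g,k}]$ satisfies $\sum_{k\ge0}|b_{g,k}|\le B$.*

**Assumption 3** (Independent groups). *Observed outcome paths are independent across groups, and $V(Y_{g,t}-Y_{g,s})\le\sigma^2$ for all $g,s,t$.*

Assumption 1 corresponds to Assumption 5 in dCDH. Assumption 2 is their Assumption 9, extended beyond period $T$ and supplemented with the requirement that bounded treatments have bounded effects. Effects may depend on the treatment path in any way, and serial correlation is unrestricted. The constants $B,\sigma>0$ are fixed.

### 2.2 Designs and crossings

A design has *size $(N,n)$* if it comes with a set $\mathcal S$ of at least $N$ switchers such that, for each $g\in\mathcal S$, $F_g+n-1\le T$ and at least $N$ groups $g'$ satisfy $D_{g',1}=D_{g,1}$ and $F_{g'}\ge F_g+n$. The *path* of $g\in\mathcal S$ is
$$x_{g,j}=D_{g,F_g+j}-D_{g,1},\qquad 0\le j<n,$$
with $x_{g,j}=0$ for $j<0$. A *crossing* is a sign change in this sequence, ignoring zeros.

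Fix $M\ge1$. Let $\mathcal X_C$ be the class of paths with $|x_0|\ge1$, $|x_j|\le M$ for all $j$, and at most $C$ crossings. The first two conditions hold for any bounded integer-valued treatment. The class $\mathcal X_\infty$ leaves crossings unrestricted. The class $\mathcal X_{\rm bin}\subset\mathcal X_0$ consists of the paths of a binary treatment.

Let $\mathrm{DID}_{g,j}$ be $Y_{g,F_g+j}-Y_{g,F_g-1}$ minus the average of the same difference over groups with $D_{g',1}=D_{g,1}$ and $F_{g'}>F_g+j$. Assumptions 1 and 2 give
$$E[\mathrm{DID}_{g,j}]=\sum_{k\geq 0} b_{g,k}\,x_{g,j-k}.\tag{1}$$

### 2.3 Parameters of interest

For a bounded sequence $w=(w_k)_{k\ge0}$, let
$$\theta(w)=\frac1{\#\mathcal S}\sum_{g\in\mathcal S}\sum_{k\ge0}w_kb_{g,k}.$$

**Finite-horizon effects.** With $w_k=1\{k<H\}$, $\theta(w)$ is the effect of a permanent unit increase after $H$ periods. I denote it $\mathrm{ES}_H$, since it is what an event study would measure under staggered adoption. With $w_k=(1-k/H)_+$, $\theta(w)$ is the average effect of that increase over its first $H$ periods.

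**Present values.** With $w_k=\delta^k$, $\theta(w)$ is the present value of one dose, denoted $\mathrm{PV}_\delta$. Its horizon is $H=1/(1-\delta)$. Suppose a dose costs $\bar c$, and consider any bounded sequence $(d_j)$ of departures from the status quo, applied to all groups in $\mathcal S$. By Assumption 2, its average discounted net benefit is
$$(\mathrm{PV}_\delta-\bar c)\sum_{j\ge0}\delta^jd_j.$$
Thus $\mathrm{PV}_\delta$ evaluates all such policies, and the sign of $\mathrm{PV}_\delta-\bar c$ determines the best one.

### 2.4 Sample complexity

Define the minimax error
$$R(w,\mathcal X,N,n)=\sup_{\text{design}}\ \inf_{\widehat\theta}\ \sup_{P}\ E_P\big[(\widehat\theta-\theta(w))^2\big]^{1/2}.$$
The first supremum is over designs of size $(N,n)$ with paths in $\mathcal X$. The infimum is over all estimators, and the last supremum is over distributions satisfying Assumptions 1–3. Let $N^*(w,\mathcal X,\varepsilon)$ be the smallest $N$ such that $R(w,\mathcal X,N,n)\le\varepsilon$ for some $n$. Lower bounds on $N^*$ therefore hold however long the panel is.

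## 3 Which parameters can be learnt

A *weighting function* is a function $W:[0,\infty)\to[-1,1]$ of bounded variation, right-continuous on $(0,\infty)$, with $W(t)=O(t^{-a})$ at infinity for some $a>0$. For real $H\ge2$, let $w^H_k=W(k/H)$.

Call $W$ *learnable on $\mathcal X$* if there is $A>0$ such that
$$N^*(w^H,\mathcal X,\varepsilon)\le(H/\varepsilon)^A\quad\text{for all }H\ge2\text{ and }\varepsilon\in(0,1/2].$$
Call $W$ *sector-analytic* if, for some $\alpha,K>0$, its restriction to $(0,\infty)$ extends holomorphically to $\{\xi\ne0:|\arg\xi|<\alpha\}$, with $|W(\xi)|\le K(|\xi|^K+|\xi|^{-K})$.

**Theorem 1.** *For a weighting function $W$, the following are equivalent:*

1. *$W$ is learnable on $\mathcal X_{\rm bin}$;*
2. *$W$ is learnable on $\mathcal X_C$ for every finite $C$;*
3. *$W$ is sector-analytic.*

*When they hold, a linear combination of the $\mathrm{DID}_{g,j}$ attains error $\varepsilon$ on $\mathcal X_C$ with both $N$ and $n$ polynomial in $H/\varepsilon$. If $W$ is not identically zero on $(0,\infty)$, it is not learnable on $\mathcal X_\infty$.*

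Exponential discounting, $W(t)=e^{-t}$, and hyperbolic discounting, $W(t)=(1+t)^{-a}$, satisfy the condition. So does $W(t)=t^me^{m(1-t)}$ for fixed $m$, which concentrates on lags within about $H/\sqrt m$ of $H$. Recent and distant lags can therefore be compared at any fixed relative resolution.

No nonzero compactly supported $W$ satisfies it, even if it is infinitely differentiable. This excludes both finite-horizon effects of Section 2.3. It also excludes $e^{-t}1\{t<1\}$: truncating a present value at the planner's horizon makes it harder to estimate, although fewer lags are then involved.

To see why analyticity matters, write $X(z)=\sum_{j<n}x_jz^j$ and $b(z)=\sum_kb_kz^k$. By (1), the data reveal $X(z)b(z)$ up to noise and a truncation error. So $b(z)$ can be recovered where $X$ is not too small. With few crossings, $X$ cannot be small throughout a region near the segment $(0,1)$, and sector-analytic weights are approximate mixtures of the sequences $(z^k)$ with $z$ in that region. In contrast, binary paths can nearly vanish to high order at any nonzero frequency, which hides oscillating lag profiles. The proof shows that only sector-analytic weights are insensitive to all those profiles.

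## 4 Estimating present values

### 4.1 Designs without crossings

Let $\mathcal Y_g(z)=\sum_{j<n}\mathrm{DID}_{g,j}z^j$, $X_g(z)=\sum_{j<n}x_{g,j}z^j$, and $\delta=1-1/H$. Consider
$$\widetilde{\mathrm{PV}}_\delta=\frac1{\#\mathcal S}\sum_{g\in\mathcal S}\frac{\mathcal Y_g(\delta)}{X_g(\delta)}.$$
Without crossings, $|X_g(\delta)|\ge1$. Lemma 1 and inequality (2) in the appendix then bound the root mean squared error by $H(2\sigma/\sqrt N+BM\delta^n)$.

This estimator differs from the average cumulative effect of dCDH in two ways: it discounts, and it takes the ratio within each group before averaging. Each $\mathrm{DID}_{g,j}$ receives a weight with the sign of $g$'s first treatment change. The estimand therefore retains their no-sign-reversal property under Assumption 1 alone.

### 4.2 Designs with crossings

With crossings, $X_g(\delta)$ may be zero. I handle this by reflecting the nearby roots of $X_g$, a local version of the root flipping used for non-invertible moving averages (Lippi and Reichlin, 1994).

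For $|z_0|<1$, let $\rho=(1-|z_0|)/2$. Obtain $X^\sharp$ from $X$ by replacing each factor $z-\zeta$ such that $|\zeta-z_0|<\rho$ with
$$\rho-\overline{(\zeta-z_0)}\,(z-z_0)/\rho.$$
Taking $z_0=\delta$ and $z_\phi=\delta+\rho e^{i\phi}$, define
$$\widehat{\mathrm{PV}}_\delta=\frac1{\#\mathcal S}\sum_{g\in\mathcal S}\operatorname{Re}\int_0^{2\pi}\frac{\mathcal Y_g(z_\phi)}{X_g(z_\phi)}\,\frac{X_g^\sharp(z_\phi)}{X_g^\sharp(\delta)}\,\frac{d\phi}{2\pi}.$$
If $X_g$ has no root within $\rho$ of $\delta$, the term for $g$ reduces to the ratio of Section 4.1. The estimator does not use $B$, $\sigma$, $M$, $C$ or the number of lags.

**Theorem 2.** *For each finite $C$, there are $c,K>0$ depending only on $(C,M)$ such that the following hold for all $H\ge2$ and $N,n\ge1$, with $w_k=\delta^k$.*

*(a) Under Assumptions 1–3, in every design of size $(N,n)$ with paths in $\mathcal X_C$,*
$$E\big[(\widehat{\mathrm{PV}}_\delta-\mathrm{PV}_\delta)^2\big]^{1/2}\le KH^{C+1}(\log H)^C\Big(\frac\sigma{\sqrt N}+Be^{-n/(2H)}\Big).$$

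*(b) Even if the treatment takes only three values,*
$$R(w,\mathcal X_C,N,n)\ge\max\Big\{c\min\Big(B,\frac{\sigma H^{C+1}}{\sqrt N}\Big),\ \frac{B\delta^n}2\Big\}.$$

For small $\varepsilon$, the required number of groups is thus of order $\sigma^2H^{2C+2}/\varepsilon^2$, up to a factor $(\log H)^{2C}$. I do not know whether that factor can be removed when $C\geq1$. A follow-up of order $H\log(H/\varepsilon)$ periods is sufficient, and one of order $H\log(1/\varepsilon)$ is necessary.

The lower bound comes from two distributions with opposite present values. It therefore also applies to deciding whether a costless treatment should be raised or lowered. In the newspaper application of dCDH, many counties change treatment eight times or more, but 93.6% never cross. Their paths fall in the most favorable case, $C=0$.

## 5 The cost of the other parameters

The next result quantifies the two leading failures in Theorem 1.

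**Theorem 3.** *There are $c,K>0$ depending only on $(M,B,\sigma)$ such that the following hold, with $\delta=1-1/H$.*

*(a) Let $H\ge2$ be an integer and $\varepsilon\in(0,1/2]$. If $w_k=\delta^k$, or if $|w_k|\le1\{k<H\}$ for all $k$, then*
$$\log N^*(w,\mathcal X_\infty,\varepsilon)\le K\sqrt H\log(H/\varepsilon).$$

*(b) For $w_k=1\{k<H\}$ and all large integers $H$, $\ \log N^*\big(w,\mathcal X_{\rm bin},B/(5H)\big)\ge c\sqrt H$.*

*(c) For $w_k=\delta^k$ and all large integers $H$, $\ \log N^*(w,\mathcal X_\infty,B/9)\ge c\sqrt H$.*

Both (b) and (c) thus have complexity $\exp(H^{1/2+o(1)})$. The profiles used in (b) vanish beyond lag $2H$, so knowing that bound on the number of lags would not help.

Part (a) improves on unbiased estimation. For the path in the introduction, $(1-z)X(z)=1-z^2+z^3$ up to terms of order $z^n$. Solving (1) for $\mathrm{ES}_H$ gives $\mathrm{DID}_{g,0}$ a weight equal to the coefficient of $z^{H-1}$ in $1/(1-z^2+z^3)$. The root of smallest modulus is approximately $-0.755$, so this weight is exponential in $H$.

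All these lower bounds are worst-case statements. The hard binary paths switch often, and the constants are not optimized, so the bounds describe growth in $H$ rather than sample sizes for a given application. On the other hand, adding groups with well-behaved paths does not remove the difficulty. Their effects can be set to zero, and the lower bounds on the error are then only multiplied by the share of hard paths. The superpolynomial bounds also persist, for the number of observations $Nn$, when errors are i.i.d. Gaussian (Lemma 2).

## A Appendix

I identify a sequence with its generating series. For such series, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are norms of the coefficients, so $\|fh\|_\infty\le\|f\|_\infty\|h\|_1$. Paths are truncated or padded with zeros to have length $n$. Let $\langle w,b\rangle=\sum_kw_kb_k$ and $U_L(z)=(1+z+\dots+z^{L-1})/L$. Note that $\|(1-z)U_L\|_1=2/L$. Constants $c,K$ may change from line to line.

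### A.1 Preliminary lemmas

The first two lemmas are versions of standard bounds for linear functionals (Donoho, 1994). Say that $a\in\mathbb C^n$ is *$(L,\eta)$-balancing* for $(x,w)$ if
$$\|a\|_1\le L,\qquad\sup_{k\ge0}\Big|w_k-\sum_{j<n}a_jx_{j-k}\Big|\le\eta.$$

**Lemma 1.** *If $w$ is real and $a_g$ is $(L,\eta)$-balancing for $(x_g,w)$ for each $g\in\mathcal S$, then $(\#\mathcal S)^{-1}\sum_{g,j}\operatorname{Re}(a_{g,j})\mathrm{DID}_{g,j}$ has root mean squared error at most $2\sigma L/\sqrt N+B\eta$.*

*Proof.* By (1), the bias is at most $B\eta$. The part involving the switchers' own outcome changes is an average of at least $N$ independent terms, each with standard deviation at most $\sigma L$. Each control average has standard deviation at most $\sigma/\sqrt N$, so the control part has standard deviation at most $\sigma L/\sqrt N$ by Minkowski's inequality. Adding the three bounds gives the result. ∎

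**Lemma 2.** *Let $X$ be a path in $\mathcal X$. Let $b$ be real, with $\|b\|_1\le B$, and suppose the first $n$ coefficients of $Xb$ are at most $m>0$ in absolute value. Then*
$$R(w,\mathcal X,N,n)\ge\frac{|\langle w,b\rangle|}2\min\Big(1,\frac\sigma{4m\sqrt N}\Big).$$
*If errors are restricted to be i.i.d. Gaussian, the same bound holds with $Nn$ in place of $N$ on the right.*

*Proof.* After scaling down $b$ and $m$, assume $4m\sqrt N\le\sigma$. Take $T=n+1$ and $2N$ groups with the same initial treatment. Half never switch, and half follow $X$ from period 2. Under $P_\pm$, all groups have $\beta_g=\pm b$.

Let $y=Xb$. Set all status-quo outcomes to zero, except that a switcher's status-quo outcome at period $2+j$ is $\sigma Z_gy_j/(2m)$, with $Z_g$ i.i.d. standard normal. Assumptions 1–3 hold, and $\theta(w)=\pm\langle w,b\rangle$.

The data are a fixed function of $N$ independent $\mathcal N(\pm m,\sigma^2/4)$ variables. The Kullback–Leibler divergence is therefore at most $8Nm^2/\sigma^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So under one of the two distributions, any estimator errs by at least $|\langle w,b\rangle|$ with probability at least $1/4$.

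With i.i.d. $\mathcal N(0,\sigma^2/4)$ status-quo outcomes instead, the divergence is at most $8Nnm^2/\sigma^2$, which gives the last claim. ∎

For $|z|\le r<1$ and any $k\ge0$,
$$\Big|\sum_{j<n}z^jx_{j-k}-z^kX(z)\Big|\le\frac{Mr^n}{1-r},\tag2$$
because the difference only contains powers $z^j$ with $j\ge n$. For $|z_0|<1$, let $u=1-|z_0|$, $\rho=u/2$ and
$$\mu(z_0)=\exp\int_0^{2\pi}\log|X(z_0+\rho e^{i\phi})|\frac{d\phi}{2\pi}.$$

**Lemma 3.** *Let $a_j$ be the average of $z^jX^\sharp(z)/(X(z)X^\sharp(z_0))$ over the circle $|z-z_0|=\rho$. Then $a$ is $(L,LMe^{-nu/2})$-balancing for $w_k=z_0^k$, with $L=2/(u\mu(z_0))$.*

*Proof.* On the circle, each reflected factor has the same modulus as the original one, so $|X^\sharp/X|=1$. Since $X^\sharp$ has no root inside the circle, Jensen's formula gives $|X^\sharp(z_0)|=\mu(z_0)$. As $|z|\le1-u/2$ on the circle, $\|a\|_1\le L$. The average of $z^kX^\sharp(z)/X^\sharp(z_0)$ is $z_0^k$ by the mean value property. Inequality (2) with $r=1-u/2$ bounds the remainder. ∎

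The next lemma is where crossings enter. Its first step is Laguerre's device for proving Descartes' rule of signs (Pólya and Szegő, 1976, Part V).

**Lemma 4.** *Let $X$ be a path in $\mathcal X_C$, of any length, with $C$ finite.*

*(a) For $H\ge2$, $\mu(1-1/H)\ge c(H\log H)^{-C}$, where $c>0$ depends only on $(C,M)$.*

*(b) Let $\kappa\geq1$. If $z_0=e^{-s}$ with $s\neq0$ and $|\operatorname{Im}s|\le\kappa\operatorname{Re}s$, then $\mu(z_0)\ge c(1-|z_0|)^K$, where $c,K>0$ depend only on $(C,M,\kappa)$.*

*Proof.* Let $m(z,r)$ be the maximum of $|X|$ on the disc of center $z$ and radius $r$.

*Step 1.* Place a half-integer $\tau_l\ge1/2$ at each sign change, and let $q(j)=\prod_l(1-j/\tau_l)$. All nonzero terms $q(j)x_j$ have the sign of $x_0$. Write $q(j)=\sum_{l\le C}q_l\binom jl$, where the $|q_l|$ are bounded in terms of $C$. For every $\delta\in(0,1)$,
$$1\le\Big|\sum_jq(j)x_j\delta^j\Big|=\Big|\sum_{l\le C}q_l\delta^l\frac{X^{(l)}(\delta)}{l!}\Big|.$$
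Hence $|X^{(l)}(\delta)|/l!\ge c_0$ for some $l\le C$, where $c_0>0$ depends only on $C$. By Cauchy's estimate,
$$m(\delta,r)\ge c_0r^C,\qquad0<r\le1.\tag3$$

*Step 2.* On $|z|\le1-u/2$, $|X|\le M_1:=2M/u$. So $\log(M_1/|X|)$ is nonnegative and superharmonic there. Let $\Lambda=\log(M_1/\mu(z_0))\ge0$. Bounding the Poisson kernel from below gives
$$m(z_0,t\rho)\le M_1\exp\Big(-\frac{1-t}{1+t}\Lambda\Big),\qquad0<t<1.\tag4$$

*Step 3: part (a).* Take $z_0=1-1/H$ and $t=1/(2+\Lambda)$. Since $(1-t)/(1+t)\ge1-2t$, (3) and (4) give
$$c_0\big(2H(2+\Lambda)\big)^{-C}\le e^2\mu(z_0)=2e^2MHe^{-\Lambda}.$$
Taking logarithms, $\Lambda\le K\log H+C\log(2+\Lambda)$, so $2+\Lambda\le K'\log H$. Substituting this into the left-hand side proves (a).

*Step 4: part (b).* Let $\delta=|z_0|$. An arc of the circle $|z|=\delta$ of length at most $\kappa\delta\log(1/\delta)\le\kappa u$ joins $z_0$ to $\delta$. Divide it into $J=\lceil8\kappa\rceil$ steps of length at most $\rho/4$. For consecutive points $z,z'$, Hadamard's three-circles theorem gives
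$$m(z',\rho/2)^2\le M_1\,m(z',\rho/4)\le M_1\,m(z,\rho/2).$$
Start from (4) with $t=1/2$, iterate, and end with (3):
$$\frac{c_0(u/4)^C}{M_1}\le\Big(\frac{\mu(z_0)}{M_1}\Big)^{1/(3\cdot2^J)}.$$
As $M_1=2M/u$, this proves (b). ∎

The last lemma constructs hard paths. Part (a) uses the partition of Prouhet (1851). Part (b) adapts the one-bit quantizer of Güntürk (2003).

**Lemma 5.** *(a) For each $C$, there is a polynomial $Q$ such that $X=(1-z)^CQ$ has coefficients in $\{-1,0,1\}$, $x_0=1$, and $C$ sign changes.*

*(b) For each $J\ge1$, there is a series $X$ with coefficients in $\{0,1\}$ and $x_0=1$ such that $X=(1+z)^JV$, with $\|V\|_\infty\le2(87J)^J$.*

*Proof.* (a) For $C=0$, take $X=1$. Otherwise let $p=2^C$ and $L=p^C$. For $0\le l<p$, let $Q_l$ be the sum of $z^t$ over the $t\in\{0,\dots,L-1\}$ whose base-$p$ digit sum is $l$ modulo $p$. For each $p$-th root of unity $\omega\ne1$,
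$$\sum_l\omega^lQ_l(z)=\prod_{m<C}\sum_{d<p}\omega^dz^{dp^m}$$
is divisible by $(1-z)^C$. By Fourier inversion, all the $Q_l$ are congruent modulo $(1-z)^C$. Set
$$X=\sum_{m=0}^C(-1)^mz^{mL}\sum_{l<\binom Cm}Q_l.$$
It has the required coefficients and signs, and $X\equiv(1-z^L)^CQ_0\equiv0$ modulo $(1-z)^C$.

(b) For $0\le l<J$, let $n_l=1+32l^2$ and $d_l=\prod_{m\ne l}n_m/(n_m-n_l)$. Lagrange interpolation gives $q(0)=\sum_ld_lq(n_l)$ for all polynomials $q$ of degree below $J$. Hence
$$P(z):=1-\sum_ld_lz^{n_l}=(1-z)^JP_0(z)$$
for a polynomial $P_0$. For $l\ge1$,
$$|d_l|\le\frac{e^{\pi^2/192}}{32l^2}\prod_{1\le m<J,\ m\ne l}\frac{m^2}{|m^2-l^2|}\le\frac{e^{\pi^2/192}}{16l^2},$$
because the product equals $2\,(J-1)!^2/((J-1-l)!\,(J-1+l)!)\le2$. Thus $\sum_{l\ge1}|d_l|\le1/8$. Since $\sum_ld_l=1$, we obtain $P(-z)=1+z+P_1(z)$, with $P_1(0)=0$ and $\|P_1\|_1\le1/4$.

The quotient of $z^m$ by $(z-1)^J$ has nonnegative coefficients summing to $\binom mJ$. Therefore $\|P_0\|_1\le\frac54\binom{32J^2}J\le2(87J)^J$.

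Now set $x_0=v_0=1$. For $t\ge1$, let
$$p_t=v_{t-1}+\sum_{l=1}^tP_{1,l}v_{t-l},\qquad x_t=1\{p_t>1/4\},\qquad v_t=x_t-p_t.$$
If all earlier $v_s$ lie in $[-1/4,1]$, then $p_t\in[-1/2,5/4]$, so $v_t\in[-1/4,1]$. Hence $X=P(-z)v(z)$ with $\|v\|_\infty\le1$. Take $V=P_0(-z)v(z)$. ∎

### A.2 Proof of Theorem 1

Statement 2 implies statement 1 because $\mathcal X_{\rm bin}\subset\mathcal X_0$.

**Statement 3 implies statement 2.** Write "poly" for a quantity bounded by $(H/\varepsilon)^A$, with $A$ depending only on $(W,C,M,B,\sigma)$.

Since $W$ decays polynomially, $|w_k^H|\le\varepsilon/(3B)$ for all $k$ beyond a poly threshold. So there is $\gamma\in(0,1)$, with $1/\gamma$ poly, such that $\tilde w_k=w^H_ke^{-2\gamma k}$ satisfies $\|\tilde w-w^H\|_\infty\le\varepsilon/(3B)$.

Fix $\alpha\in(0,\pi/4)$ smaller than the half-angle of the sector, and let
$$f(\xi)=W\Big(\frac{\xi+1/2}H\Big)e^{-\gamma(\xi+3/2)},\qquad\text{so that}\quad\tilde w_{k+1}=f(k+1/2)e^{-\gamma k}.$$
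The function $f$ is holomorphic near the closed sector $|\arg\xi|\le\alpha$ and decays exponentially in it. The integral of $|f|$ over the two boundary rays is poly. Cauchy's formula expresses $f(k+1/2)$ as the integral of $f(\xi)/(2\pi i(\xi-k-1/2))$ over these rays.

On the ray $\arg\xi=\pm\alpha$, let $v=e^{\pm i(\pi-\alpha)/2}$. Then $\operatorname{Re}v=\sin(\alpha/2)$ and $\operatorname{Re}(-v\xi)=|\xi|\sin(\alpha/2)$, so
$$\frac1{k+1/2-\xi}=v\int_0^\infty e^{-tvk}\,e^{-tv(1/2-\xi)}\,dt.$$
The last factor has modulus at most $e^{-t\sin(\alpha/2)/2}$. Setting $s=\gamma+tv$, we obtain
$$\tilde w_{k+1}=\int e^{-sk}\,d\nu(s),\qquad k\ge0,$$
where $\nu$ is a complex measure with poly total variation, supported on
$$\{s:\operatorname{Re}s\ge\gamma,\ |\operatorname{Im}s|\le\cot(\alpha/2)\operatorname{Re}s\}.$$

On this support, $1-|e^{-s}|\ge\gamma/2$. Apply Lemmas 3 and 4(b) at $z_0=e^{-s}$ to the first $n-1$ terms of the path, and integrate the weights against $\nu$. The resulting vector $a$ is $(\text{poly},\ \text{poly}\cdot e^{-(n-1)\gamma/4})$-balancing for $(\tilde w_{k+1})_{k\ge0}$.

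Set $a'_{j+1}=a_j$. Then $a'$ matches $\tilde w_k$ for all $k\ge1$ with the same error, whatever $a_0'$ is. Choose $a'_0$ to match $\tilde w_0$ exactly. Since $|x_0|\ge1$, $|a'_0|\le1+M\|a\|_1$. By Lemma 1, the error is at most
$$\text{poly}\cdot\big(N^{-1/2}+e^{-(n-1)\gamma/4}\big)+\varepsilon/3.$$
This is below $\varepsilon$ once $N$ and $n$ exceed poly thresholds.

**Statement 1 implies statement 3.** Suppose $W$ is learnable on $\mathcal X_{\rm bin}$ with exponent $A$.

*Step 1: a stability inequality.* For every binary path $X$, every $H\ge2$ and every complex $b$ with $\|b\|_1\le1$,
$$|\langle w^H,b\rangle|\le KH\|Xb\|_\infty^{2/A}.\tag5$$
By separating real and imaginary parts, it suffices to treat real $b$ with $\Delta:=|\langle w^H,b\rangle|>0$. Let $\varepsilon=\min(B,1)\Delta/3$. There are $N\le(H/\varepsilon)^A$ and $n$ such that $R\le\varepsilon<B\Delta/2$. Lemma 2, applied to $Bb$, then forces $4B\|Xb\|_\infty\sqrt N>\sigma$. Rearranging gives (5).

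*Step 2: derivatives of the Laplace transform.* Let $\mathcal L(s)=\int_0^\infty W(t)e^{-st}dt$ for $\operatorname{Re}s>0$. Fix $\kappa\in(0,1/2)$ such that $(9\kappa)^{2/A}\le1/4$. For $\lambda>0$, let
$$s=\lambda(\kappa+i),\qquad r=\kappa\lambda,\qquad\psi(t)=re^{-st}1\{t\ge0\}.$$
The $(j+1)$-fold convolution of $\psi$ is $\psi_j(t)=r^{j+1}t^je^{-st}1\{t\ge0\}/j!$. It satisfies $\int|\psi_j|=1$ and $|\psi_j|\le r$, and
$$I_j:=\int W\psi_j=(-1)^jr^{j+1}\mathcal L^{(j)}(s)/j!.$$

For each $j\geq0$, choose
$$H=\frac{2^{j+1}(1+\lambda)}\kappa,\qquad h_l=\Big\lceil\frac{\pi H}\lambda\Big\rceil+2^{l-1},\qquad X=\prod_{l=1}^j(1+z^{h_l}).$$
Since $\pi H/\lambda>2^j$, the $h_l$ have distinct subset sums, so $X$ is a binary path. Products of this kind appear in Borwein and Mossinghoff (2003). Moreover, $t_l:=h_l/H$ satisfies $\lambda t_l\in[\pi,\pi+\kappa]$.

Let $b_k=\int_{k/H}^{(k+1)/H}\psi_j$, so $\|b\|_1\le1$. With $\operatorname{TV}(W)$ the total variation of $W$,
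$$|\langle w^H,b\rangle-I_j|\le\operatorname{TV}(W)\,r/H\le K2^{-j}.$$
The coefficients of $Xb$ are the integrals, over the same intervals, of the convolution of $\psi$ with the $j$ functions $\psi+\psi(\cdot-t_l)$. Splitting the integral at $t_l$,
$$\int|\psi+\psi(\cdot-t_l)|\le rt_l+|1+e^{-st_l}|\le rt_l+|st_l-i\pi|\le9\kappa.$$
Here I used $|1-e^{-\zeta}|\le|\zeta|$ for $\operatorname{Re}\zeta\ge0$, and $rt_l\le4\kappa$. Young's inequality gives $\|Xb\|_\infty\le(9\kappa)^j$. By (5), $|\langle w^H,b\rangle|\le KH4^{-j}$. Therefore
$$|I_j|\le K(1+\lambda)2^{-j}\qquad\text{for all }j\ge0,\ \lambda>0.\tag6$$

*Step 3: continuation across the imaginary axis.* By (6), the Taylor series of $\mathcal L$ at $\lambda(\kappa+i)$ converges on the disc of radius $3\kappa\lambda/2$, where it is bounded by $K(1+1/\lambda)$. As $\lambda$ varies, these discs fill a sector with axis at angle $\pi/2-\arctan\kappa$ and half-angle
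$$\arcsin\frac{3\kappa}{2\sqrt{1+\kappa^2}}>\arctan\kappa.$$
The extensions agree on overlaps, since each overlap is convex and meets the right half-plane. Conjugation gives an extension in the lower half-plane. Between the two axes, $|\mathcal L(s)|\le1/\operatorname{Re}s\le K/|s|$. Hence, for some small $\alpha>0$, $\mathcal L$ extends holomorphically to $|\arg s|<\pi/2+3\alpha$, with $|\mathcal L(s)|\le K(1+1/|s|)$.

*Step 4: inversion.* This step follows the classical argument in Arendt et al. (2011, Section 2.6). The function $W_2(t)=\int_0^t(t-t')W(t')dt'$ has Laplace transform $\mathcal L(s)/s^2$, which is integrable on the line $\operatorname{Re}s=1$. Fourier inversion and Cauchy's theorem give, for $t>0$,
$$W_2(t)=\frac1{2\pi i}\int_\Gamma e^{st}\frac{\mathcal L(s)}{s^2}\,ds.$$
Here $\Gamma$ consists of the rays $\arg s=\pm(\pi/2+2\alpha)$, $|s|\ge r_0$, joined by the arc of $|s|=r_0$ through $r_0$, for any $r_0>0$.

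Differentiating twice shows that $W$ equals $\widetilde W(\xi):=(2\pi i)^{-1}\int_\Gamma e^{s\xi}\mathcal L(s)\,ds$ almost everywhere on $(0,\infty)$, and hence everywhere there by right-continuity. For $|\arg\xi|<\alpha$, we have $\operatorname{Re}(s\xi)\le-|s||\xi|\sin\alpha$ on the rays. So $\widetilde W$ is holomorphic in that sector. Taking $r_0=1/|\xi|$ gives $|\widetilde W(\xi)|\le K(1+1/|\xi|)$. Thus $W$ is sector-analytic.

**Unrestricted crossings.** If $W(t_0)\ne0$ for some $t_0>0$, there is $c>0$ such that $W$ has constant sign and $|W|\ge c$ on $[t_0,t_0+c]$. For any $C\ge1$, take $X=(1-z)^CQ$ from Lemma 5(a), $L=\lfloor cH/(2C)\rfloor$ and $b=Bz^{\lceil t_0H\rceil}U_L^C$. For large $H$,
$$|\langle w^H,b\rangle|\ge cB,\qquad\|Xb\|_\infty\le B\|Q\|_1(2/L)^C.$$
For fixed $\varepsilon<\min(cB,1)/2$, Lemma 2 shows that $N^*(w^H,\mathcal X_\infty,\varepsilon)$ is at least of order $H^{2C}$. Since $C$ is arbitrary, $W$ is not learnable on $\mathcal X_\infty$. ∎

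### A.3 Proof of Theorem 2

(a) The estimator uses the weights of Lemma 3 at $z_0=\delta$. By Lemma 4(a), $L\le KH^{C+1}(\log H)^C$. Lemma 1 gives the result.

(b) Take $X=(1-z)^CQ$ from Lemma 5(a) and
$$b=B\Big(\frac{1-\delta}{1-\delta z}\Big)^{C+1}.$$
Then $\|b\|_1=B$ and $\langle w,b\rangle=b(\delta)\ge2^{-C-1}B$. Since $\|(1-z)/(1-\delta z)\|_1=2$ and $\|1/(1-\delta z)\|_\infty=1$,
$$\|Xb\|_\infty\le2^CB\|Q\|_1H^{-C-1}.$$
Lemma 2 gives the first bound. For the second, apply Lemma 2 to $b=Bz^n$, for which the first $n$ coefficients of $Xb$ vanish. ∎

### A.4 Proof of Theorem 3

(a) The construction follows the Carleman formula of Goluzin and Krylov (1933). Related estimates appear in McCarthy (1990), where the scale $e^{-c\sqrt k}$ describes the common range of co-analytic Toeplitz operators, and in Borwein and Erdélyi (1997).

Let $r=1-1/(2H)$, $M_1=2MH$, $p=1/(2\sqrt H)$ and $\Lambda=(\log M_1)/p$. On the circle $|z|=r$, $\log(M_1/|X|)$ is nonnegative. Its mean is at most $\log M_1$, by Jensen's formula and $|x_0|\ge1$. By Markov's inequality, the set
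$$\Omega=\{|z|=r:\ |X(z)|\ge M_1e^{-\Lambda}\}$$
omits at most a fraction $p$ of the circle.

Fix $z_0$ with $|z_0|=\delta$, and let $\Pi$ be its Poisson measure on $|z|=r$. The arc within angle $2\pi p$ of $\arg z_0$ covers a fraction $2p$ of the circle. On that arc, the Poisson kernel satisfies
$$\frac{r^2-\delta^2}{|z-z_0|^2}\ge\frac{1/(2H)}{(1/(2H)+2\pi p)^2}\ge c.$$
Hence $\omega:=\Pi(\Omega)\ge cp$.

For $\eta\in(0,1/2]$, let $h$ be the outer function on $|z|<r$ with boundary modulus $\eta^{1-1/\omega}$ on $\Omega$ and $\eta$ elsewhere. It is bounded and $|h(z_0)|=1$, so we can normalize it to have $h(z_0)=1$. Set
$$a_j=\int_\Omega\frac{z^jh(z)}{X(z)}\,d\Pi(z).$$
Then $\|a\|_1\le e^\Lambda\eta^{-1/\omega}\le\exp(K\sqrt H\log(H/\eta))$. Poisson's formula gives $\int z^kh\,d\Pi=z_0^k$, and the complement of $\Omega$ contributes at most $\eta$ to this integral. By (2), $a$ matches $(z_0^k)_{k\ge0}$ within $\eta+e^\Lambda\eta^{-1/\omega}r^n$. This is at most $2\eta$ for large $n$, uniformly in the path and in $z_0$.

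Taking $z_0=\delta$ covers $w_k=\delta^k$. If instead $|w_k|\le1\{k<H\}$, then
$$w_k=\int_0^{2\pi}z_0^k\Big(\sum_{l<H}w_lz_0^{-l}\Big)\frac{d\phi}{2\pi},\qquad z_0=\delta e^{i\phi}.$$
This mixture has total variation at most $H\delta^{-H}\le4H$, and we integrate the weights against it. In both cases, Lemma 1 with $\eta=\min\{1/2,\varepsilon/(16BH)\}$ gives the result.

(b) Let $J=\lfloor\sqrt{H/348}\rfloor$ and $L=348J$, and take $X=(1+z)^JV$ from Lemma 5(b). Then
$$\|X(z)U_L(-z)^J\|_\infty\le2(87J)^J(2/L)^J=2^{1-J}.\tag7$$
The polynomial $U_L(-z)^J$ has degree below $H$ and $\ell_1$ norm one, so one of its coefficients has modulus at least $1/H$. Choose $k_0\ge0$ so that multiplication by $z^{k_0}$ moves this coefficient to position $H-1$. Let
$$b=\tfrac B2(1-z)z^{k_0}U_L(-z)^J.$$
Then $\|b\|_1\le B$, $|\sum_{k<H}b_k|\ge B/(2H)$ by telescoping, and $\|Xb\|_\infty\le2^{1-J}B$ by (7). By Lemma 2, $R\ge B/(4H)$ for every $n$ whenever $N\le\sigma^24^J/(64B^2)$. This proves (b).

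(c) Use the path $X(-z)$, whose coefficients lie in $\{-1,0,1\}$, and $b=BU_L^J$. Then $b(\delta)\ge B\delta^H\ge B/4$, and $\|X(-z)b(z)\|_\infty\le2^{1-J}B$ by (7). By Lemma 2, $R\ge B/8$ for the same values of $N$ and every $n$. ∎
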